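# Sum-of-Squares Relaxations of Auctions with Budget Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an auction with budget constraints $k$ items are sold to $n$ bidders, and each bidder pays the smaller of her budget and the sum of her bids on the items she receives. Andelman and Mansour wrote revenue maximization as an integer program, and showed that its linear relaxation has an integrality ratio of at least $4/3$. We determine how many levels of the Lasserre (sum-of-squares) hierarchy, applied to this program, are needed to get below this ratio by a constant. The answer is $\Theta(\sqrt k)$. After $o(\sqrt k)$ levels the ratio is still $4/3-o(1)$, even when all budgets equal 2 and all bids are 0, 1 or 2. This holds although a polynomial time algorithm with a ratio below $4/3$ is known. Conversely, for every fixed $\epsilon>0$, after $O(\sqrt{\min(n,k)})$ levels the value of the relaxation is at most $1+\epsilon$ times that of the configuration LP, whose ratio is known to be below $4/3$.

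## 1 Introduction

A budget is one of the simplest reasons for a valuation not to be additive, and it already makes revenue maximization NP-hard. The usual approach is to relax an integer program and round a fractional solution. The guarantee that this approach can certify is limited by the *integrality ratio*, which is the largest ratio between the value of the relaxation and the optimal revenue.

Andelman and Mansour [1] gave an integer program with one payment variable for each bidder, and obtained an $\frac{e}{e-1}$ approximation by rounding its linear relaxation. They also showed that the integrality ratio is at least $4/3$. The approximation ratio was improved to $3/2$ by Azar et al. [2], and to $4/3$ by Chakrabarty and Goel [4] and by Srinivasan [16]. Further progress came from a different relaxation, the configuration LP. Kalaitzis et al. [7] showed that its ratio is at least $(1+\sqrt2)/2\approx1.207$, and Kalaitzis [6] rounded it in polynomial time with a ratio strictly below $4/3$. The published hardness factors are much smaller: $16/15$ [4], and $243/227$ by a reduction from Unique Games [18].

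There is also a systematic way to strengthen a relaxation. The Lasserre hierarchy [12] turns an integer program into a sequence of semidefinite programs, where level $t$ has size $(nk)^{O(t)}$. The example of [1] has only two bidders and three items, so one might expect a few levels to break the $4/3$ barrier.

Our main result is that $\Omega(\sqrt k)$ levels are needed. More generally, suppose that a fractional allocation spreads the fractional shares of each bidder evenly over blocks of $m$ equally valued items. We show that $o(\sqrt m)$ levels retain almost all of its value. This gives a ratio of $4/3-o(1)$ for identical budgets. It also gives a ratio of $(1+\sqrt2)/2-o(1)$ when all bidders and all items are identical, where the allocation problem itself is trivial. We then prove that the number of levels is tight up to a constant factor, by showing that $O(\sqrt{\min(n,k)})$ levels approximately recover the configuration LP.

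We are not aware of a published lower bound for the Lasserre hierarchy on this problem. The closest results concern knapsack and scheduling. Karlin, Mathieu and Nguyen [8] showed that a constant number of levels nearly closes the gap of the maximum knapsack problem. Kurpisz, Leppänen and Mastrolilli [10] found a tractable scheduling problem whose gap is unbounded at level $\Omega(\sqrt n)$, where $n$ is the number of jobs. For a single covering constraint, Kurpisz [9] and Kurpisz, Potechin and Wirth [11] obtained square root bounds on the level from polynomial approximation. Our square root has the same origin, namely Markov's inequality as used by Nisan and Szegedy [15]. The additional difficulty here is that many bidders compete for the same items, so their constraints have to be satisfied together with almost no loss in value. We do this using the correlated exponential variables of Marshall and Olkin [14].

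The lower bound concerns the integer program of [1], and is not a computational hardness result. It remains true if we add inequalities in the allocation variables that hold for all allocations. We do not claim it for formulations that exclude some allocations, for instance by forbidding a bidder to receive items worth far more than her budget.

Section 2 defines the relaxations, Section 3 proves the lower bound, and Section 4 proves the matching upper bound.

## 2 Model and Notations

Bidder $i$ has a budget $d_i>0$ and a bid $b_{ij}\in[0,d_i]$ for each item $j$. Her valuation of a set $S$ is $v_i(S)=\min\{d_i,\sum_{j\in S}b_{ij}\}$. The integer program of [1] is

$$\max\sum_i p_i\quad\text{s.t.}\quad p_i\le\sum_j b_{ij}z_{ij},\quad p_i\le d_i,\quad \sum_i z_{ij}\le1,\quad z_{ij}\in\{0,1\}.\tag{1}$$

We call the three kinds of inequalities the *valuation*, *budget* and *item* constraints, and denote the optimum by $\mathrm{OPT}$. The linear relaxation is

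$$\max\ \mathrm{val}(x)=\sum_{i,j}b_{ij}x_{ij}\quad\text{s.t.}\quad\sum_j b_{ij}x_{ij}\le d_i,\quad\sum_i x_{ij}\le1,\quad x_{ij}\ge0.\tag{2}$$

Polynomials in $(z,p)$ are always reduced using $z_{ij}^2=z_{ij}$.

**Definition 1.** *A solution of level $t\ge1$ is a linear functional $\tilde E$ on polynomials in $(z,p)$ of degree at most $2t+1$, such that $\tilde E[1]=1$ and*

$$\tilde E[q^2]\ge0,\qquad \tilde E[c\,q^2]\ge0$$

*for every polynomial $q$ of degree at most $t$ and every inequality $c\ge0$ of (1). We denote by $\mathrm{SOS}_t$ the supremum of $\sum_i\tilde E[p_i]$ over such solutions.*

Other common conventions shift the level by one, which does not affect our asymptotic bounds.

The *configuration LP* chooses a distribution over sets for each bidder, so that each item is used with total probability at most 1, and maximizes the sum of the expected valuations. By duality its value is

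$$\mathrm{CLP}=\min\Big\{\sum_i\alpha_i+\sum_j\beta_j\ :\ \alpha,\beta\ge0,\ \ \alpha_i+\sum_{j\in S}\beta_j\ge v_i(S)\ \text{ for all } i,S\Big\}.\tag{3}$$

## 3 Low Level Relaxations

In this section we identify a class of fractional allocations whose value survives many levels, and then find the integrality examples within this class.

**Definition 2.** *A feasible solution $x$ of (2) is $m$-spread if, for every bidder $i$, the set $\{j:0<x_{ij}<1\}$ can be partitioned into blocks of at least $m$ items, such that $b_{ij}$ and $x_{ij}$ are constant on each block.*

For a block $B$ we denote these constants by $b_B$ and $x_B$. Blocks of different bidders may overlap arbitrarily, and are regarded as distinct even if they contain the same items.

**Theorem 1.** *Let $t\ge1$, $0<\epsilon\le\frac12$ and $D=\lceil2/\epsilon^2\rceil$. If $x$ is $m$-spread for some $m\ge16D^5t^2$, then*

$$\mathrm{SOS}_t\ge(1-\epsilon)\,\mathrm{val}(x).$$

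For example, if every item comes in at least $m$ identical copies, then averaging an optimal solution of (2) over the copies makes it $m$-spread. On every such auction, $o(\sqrt m)$ levels improve the bound given by (2) only by a factor of $1-o(1)$.

### 3.1 Random Rounding with Lots

We define a random pair $(z,p)$, where $z$ is an allocation and $p_i\le d_i$, and let $\tilde E$ be the expectation. The valuation constraints may be violated in a typical outcome. However, a bidder occasionally receives a very large lot of items. A nonnegative polynomial of low degree cannot give weight to the violations without also giving weight to these lots, whose surplus compensates for them.

The sizes of the lots are determined by the following lemma.

**Lemma 1.** *For every integer $\Delta\ge1$ and every $\eta\in(0,1)$ there is a finitely supported distribution $\pi$ on $[0,1]$ with $\pi(0)\ge1-\eta$, such that*

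$$\sum_\theta\pi(\theta)\,|G'(\theta)|\le\frac{4\Delta^2}{\eta}\sum_\theta\pi(\theta)\,G(\theta)$$

*for every polynomial $G$ of degree at most $\Delta$ that is nonnegative on $[0,1]$.*

*Proof.* Markov's inequality [3] states that $\|G'\|\le2\Delta^2\|G\|$ for every polynomial of degree at most $\Delta$, where $\|\cdot\|$ is the maximum norm on $[0,1]$. Let $X$ be the set of multiples of $1/(2\Delta^2)$ in $[0,1]$. Every point of the interval is within $1/(4\Delta^2)$ of $X$, so $\|G\|\le\max_X|G|+\|G\|/2$. Therefore $\|G'\|\le4\Delta^2\max_X|G|$.

By the duality of $\ell_\infty$ and $\ell_1$, for each $\theta\in X$ there are coefficients $a_{\theta\theta'}$, independent of $G$, such that

$$G'(\theta)=\sum_{\theta'\in X}a_{\theta\theta'}G(\theta'),\qquad\sum_{\theta'\in X}|a_{\theta\theta'}|\le4\Delta^2.$$

Choose a stochastic matrix $Q$ on $X$ with $4\Delta^2Q_{\theta\theta'}\ge|a_{\theta\theta'}|$. For nonnegative $G$ we have $|G'|\le4\Delta^2QG$ at every point of $X$.

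Let $\delta_0$ be the point mass at 0, and set $\pi=(1-\eta)\sum_{s\ge0}\eta^s\delta_0Q^s$. Then $\pi=(1-\eta)\delta_0+\eta\,\pi Q$. Hence $\pi(0)\ge1-\eta$ and $\pi Q\le\pi/\eta$, which proves the lemma. □

From now on we fix $x$, $t$ and $D$ as in Theorem 1, and take $\pi$ from Lemma 1 with $\Delta=2tD$ and $\eta=1/D$. For a block $B$ and a nonempty set $A\subseteq B$, let

$$\nu_B(A)=\sum_\theta\pi(\theta)\,\theta^{|A|-1}(1-\theta)^{|B|-|A|},$$

where $0^0=1$. For distinct $j,l\in B$ the binomial theorem gives

$$\sum_{A\ni j}\nu_B(A)=1,\qquad\sum_{A\ni j,l}\nu_B(A)=\sum_\theta\pi(\theta)\,\theta\le\frac1D.\tag{4}$$

The following algorithm serves only to define a distribution, so its running time is irrelevant.

**Algorithm Lot Rounding (LR)**

1. If $x_{ij}=1$, give item $j$ to bidder $i$. Call all remaining items *open*.
2. Start the following independent Poisson clocks, each of which has a *lot* and an *owner*.
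   - (a) For each block $B$ of each bidder $i$, and each nonempty $A\subseteq B$, a clock of rate $x_B\nu_B(A)$ with lot $A$ and owner $i$.
   - (b) For each open item $j$, a clock of rate $1-\sum_i x_{ij}$ with lot $\{j\}$, owned by the seller.
3. For each open item $j$, let $\tau_j$ be the first time at which a clock whose lot contains $j$ rings, and let $o_j$ be the owner of this clock. Give $j$ to $o_j$. This defines $z$.
4. For each block $B$, let $Y_B$ be the average of $\min\{1,\frac1D\sum_{j\in J}\tau_j\}$ over all sets $J\subseteq B$ of size $D$. Set
$$p_i=\sum_{j:\,x_{ij}=1}b_{ij}+\sum_{B\text{ of bidder }i}b_B\,x_B\,|B|\,\Big(Y_B-\frac2D\Big).$$

If $\pi$ were $\delta_0$, all lots would be single items, and $z$ would be the independent random rounding of [1].

### 3.2 Analysis of the Rounding

We first show that the expected payments are close to the fractional ones.

**Lemma 2.** *For every block $B$ we have $E[Y_B]\ge1-1/\sqrt{2D}$.*

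*Proof.* By (4), the clocks whose lots contain an open item $j$ have total rate 1. Thus $\tau_j$ is exponential, with mean and variance 1. The clocks whose lots contain two given items $j\ne l$ have total rate $\kappa\le\frac1D\sum_i x_{ij}\le\frac1D$. For $u\le u'$ we have $P(\tau_j>u,\ \tau_l>u')=e^{-(1-\kappa)u-u'}$, and symmetrically for $u\ge u'$. Integrating gives $E[\tau_j\tau_l]=2/(2-\kappa)$, so the covariance is $\kappa/(2-\kappa)\le1/D$.

The average $\bar\tau$ of the times of $D$ distinct items therefore has mean 1 and variance at most $2/D$. Hence

$$E[\min\{1,\bar\tau\}]=1-\tfrac12E|\bar\tau-1|\ge1-\tfrac12\sqrt{2/D}.\qquad\square$$

A *state* $\omega$ is any assignment of a pair $\omega_j=(\tau_j,o_j)$ to each open item, where $\tau_j>0$ and $o_j$ is a bidder or the seller. Every state determines a pair $(z,p)$ as in Algorithm LR. A function of the state has *order* $\Delta$ if it is a finite sum of bounded measurable functions, each depending on at most $\Delta$ of the pairs $\omega_j$. The next lemma is the main step of the proof.

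**Lemma 3.** *Let $B$ be a block of bidder $i$, and let $N_B=\sum_{j\in B}z_{ij}$. If $F$ has order $\Delta$ and is nonnegative on all states, then*

$$E[N_BF]\ge x_B\,|B|\;E\Big[\Big(Y_B-\frac2D\Big)F\Big].$$

*Proof.* For a state $\omega$ and a time $u$, let $R_u=\{j\in B:\tau_j>u\}$. For $A\subseteq B$, let $\omega^{u,A}$ be the state obtained by replacing $\omega_j$ with $(u,i)$ for every $j\in A\cap R_u$. This is exactly the effect of one additional ring, at time $u$, of the clock of $B$ with lot $A$.

We use the Mecke formula [13]. It states that for a Poisson process $\Pi$ with $\sigma$-finite intensity $\mu$, and any measurable $\phi\ge0$,

$$E\sum_{\xi\in\Pi}\phi(\xi,\Pi\setminus\{\xi\})=\int E[\phi(\xi,\Pi)]\,d\mu(\xi).$$

Let $\Pi$ be the set of all rings, whose times are almost surely distinct. The variable $N_B$ is the sum, over the rings of the clocks of $B$, of the number of items won by that ring. The formula therefore gives

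$$E[N_BF]=x_B\,E\int_0^\infty H(u)\,du,\qquad H(u)=\sum_A\nu_B(A)\,|A\cap R_u|\,F(\omega^{u,A})\ge0.\tag{5}$$

Fix $\omega$ and $u$, let $\rho=|R_u|$, and define

$$G(\theta)=\sum_{A\subseteq R_u}\theta^{|A|}(1-\theta)^{\rho-|A|}F(\omega^{u,A}).$$

This is the expectation of $F$ when each $\omega_j$ with $j\in R_u$ is replaced independently with probability $\theta$. Since $F$ has order $\Delta$, the polynomial $G$ has degree at most $\Delta$. It is nonnegative on $[0,1]$, and $G(0)=F(\omega)$. Differentiating term by term,

$$\rho\,G(\theta)+(1-\theta)G'(\theta)=\sum_{\emptyset\ne A\subseteq R_u}|A|\,\theta^{|A|-1}(1-\theta)^{\rho-|A|}F(\omega^{u,A}).$$

In the definition of $H(u)$ we sum first over $A\setminus R_u$, and then apply Lemma 1. With $\Lambda=4\Delta^2D$, we get

$$H(u)=\sum_\theta\pi(\theta)\big(\rho\,G(\theta)+(1-\theta)G'(\theta)\big)\ge(\rho-\Lambda)\sum_\theta\pi(\theta)G(\theta).$$

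It follows that

$$H(u)\ge\Big(1-\frac1D\Big)\big(|R_u|-\Lambda\big)F(\omega).\tag{6}$$

Indeed, if $\rho\ge\Lambda$ we keep only the term $\theta=0$. Otherwise the right side of (6) is nonpositive, while $H(u)\ge0$.

We use (6) for $u\le D$, and $H(u)\ge0$ for $u>D$. Since $\min\{1,\frac1D\sum_{j\in J}\tau_j\}\le\frac1D\sum_{j\in J}\min\{\tau_j,D\}$, we have

$$\int_0^D|R_u|\,du=\sum_{j\in B}\min\{\tau_j,D\}\ge|B|\,Y_B.$$

In addition, $\Lambda D=16t^2D^4\le|B|/D$. Using $Y_B\le1$, we conclude that

$$\int_0^\infty H(u)\,du\ge\Big(1-\frac1D\Big)|B|\Big(Y_B-\frac1D\Big)F(\omega)\ge|B|\Big(Y_B-\frac2D\Big)F(\omega).$$

Substituting in (5) proves the lemma. □

*Proof of Theorem 1.* Let $\tilde E$ be the expectation over the output of Algorithm LR. In every state $z$ is an allocation. Also, $p_i\le\sum_jb_{ij}x_{ij}\le d_i$, because $Y_B\le1$. Hence only the valuation constraints remain to be checked in Definition 1.

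Each $z_{ij}$ has order 1 and each $p_i$ has order $D$. If $q$ has degree at most $t$, then $F=q(z,p)^2$ has order $2tD=\Delta$. By Lemma 3,

$$E\Big[\Big(\sum_jb_{ij}z_{ij}-p_i\Big)F\Big]=\sum_{B\text{ of bidder }i}b_B\,E\Big[\Big(N_B-x_B|B|\Big(Y_B-\frac2D\Big)\Big)F\Big]\ge0.$$

Thus $\tilde E$ is a solution of level $t$. By Lemma 2, $E[Y_B]-2/D\ge1-\epsilon/2-\epsilon^2\ge1-\epsilon$, so $\sum_iE[p_i]\ge(1-\epsilon)\mathrm{val}(x)$. □

Since $z$ is always an allocation, this solution remains feasible if we add to (1) any inequalities in $z$ that hold for all allocations.

### 3.3 Auctions with Identical Budgets

Our first example pools the shared items of many copies of the example in [1].

**Corollary 1.** *For every $\epsilon>0$ there is $c_\epsilon>0$ with the following property. For every $k$ divisible by 3 there is an auction with $k$ items and $2k/3$ bidders, with all budgets equal to 2 and all bids in $\{0,1,2\}$, such that $\mathrm{SOS}_t\ge(\frac43-\epsilon)\mathrm{OPT}$ for all $1\le t\le c_\epsilon\sqrt k$.*

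*Proof.* Take $2a$ bidders with budget 2. Each has a private item, for which she bids 1 and the others bid 0. There are also $a$ common items. Each bidder bids 2 for exactly $m$ of them and 0 for the rest, in any pattern in which every common item has exactly $2m$ positive bids.

At most $a$ bidders receive a common item, and the others pay at most 1 each. Hence $\mathrm{OPT}\le3a$. The fractional allocation gives each bidder her private item, and a share of $1/(2m)$ in each common item for which she bids 2. It is $m$-spread and has value $4a$. Now take $m=a=k/3$ and apply Theorem 1 with a sufficiently small accuracy parameter. □

A constant gap remains even when there is only one type of bidder and one type of item.

**Corollary 2.** *There are auctions with $n$ bidders and $k=\lfloor\sqrt2\,n\rfloor$ items, with all budgets equal and all bids equal, such that $\mathrm{SOS}_t\ge\big(\frac{1+\sqrt2}{2}-o(1)\big)\mathrm{OPT}$ whenever $t=o(\sqrt k)$.*

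*Proof.* Let all bids be $n$ and all budgets be $k$. A bidder pays $n$ for her first item, $k-n\le n$ for her second, and nothing for further items. Therefore $\mathrm{OPT}=n^2+(k-n)^2$.

Give each bidder one whole item, and divide each of the other $k-n$ items equally among all bidders. This solution is $(k-n)$-spread and has value $nk$. The ratio $nk/(n^2+(k-n)^2)$ tends to $(1+\sqrt2)/2$, and Theorem 1 applies with $\epsilon=o(1)$. □

In both examples the whole item of each bidder makes $p_i$ positive in every state, since $Y_B-2/D\ge-1/4$. Both corollaries therefore also hold if the constraints $p_i\ge0$ are added to (1).

## 4 High Level Relaxations

In this section we show that the square root cannot be improved. Let $r$ be the smaller of $n$ and the largest number of positive bids made by a single bidder. Then $r\le\min(n,k)$, and we may assume that $r\ge1$.

**Theorem 2.** *For every auction, every integer $\ell\ge2$ and every $t\ge2\ell^3\sqrt r$, we have $\mathrm{SOS}_t\le(1+4/\ell)\,\mathrm{CLP}$.*

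### 4.1 Searching for Large Items

As in [8], we split a solution according to the large items that a bidder holds. In (1) their number is not bounded by a constant. We therefore search for them one at a time and stop when the budget is exhausted. The search uses Chebyshev polynomials, in the spirit of Grover's algorithm [5] and of the certificates in [11].

Let $\Sigma_e$ denote the set of sums of squares of polynomials of degree at most $e$. Note that $z_{ij}$ and $1-z_{ij}$ belong to $\Sigma_1$, and that $\Sigma_e\cdot\Sigma_{e'}\subseteq\Sigma_{e+e'}$.

**Lemma 4.** *Let $K\ge1$, $\gamma>0$ and $h=\lceil\sqrt{K/\gamma}\,\rceil$. There are univariate polynomials $f,g$ with $f(N)+Ng(N)=1$, such that whenever $N$ is a sum of at most $K$ variables $z_{ij}$, the polynomials*

$$f(N),\qquad g(N),\qquad\gamma Ng(N)-Nf(N)$$

*belong to $\Sigma_{h+1}$.*

*Proof.* Let $T(N)=T_h(1-2N/K)$, where $T_h$ is the Chebyshev polynomial of degree $h$. Then $T(0)=1$ and $|T|\le1$ on $[0,K]$. Since $T_h$ is convex on $[1,\infty)$ and $T_h'(1)=h^2$, we have $T(-\gamma)\ge1+2\gamma h^2/K\ge3$. The polynomial

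$$P(N)=1-\Big(\frac{T(N)-1}{T(-\gamma)-1}\Big)^2$$

thus satisfies $P(0)=1$, $P(-\gamma)=0$, and $0\le P\le1$ on $[0,K]$.

Set $f=P/(1+N/\gamma)$ and $g=(1-f)/N$. Both are polynomials, and $\gamma Ng-Nf=\gamma(1-P)$. All three polynomials of the lemma have degree at most $2h$ and are nonnegative on $[0,K]$.

By the Markov–Lukács theorem [17], such a polynomial equals $U^2+N(K-N)V^2$ with $\deg U\le h$ and $\deg V\le h-1$, or $NU^2+(K-N)V^2$ with $\deg U,\deg V\le h-1$. The lemma follows, since $N$ and $K-N$ belong to $\Sigma_1$. □

*Proof of Theorem 2.* Let $\tilde E$ be a solution of level $t$, and let $(\alpha,\beta)$ be optimal in (3). Define $C_i=\alpha_i+\sum_j\beta_jz_{ij}$. The item constraints give $\sum_i\tilde E[C_i]\le\mathrm{CLP}$. It is therefore sufficient to prove, for each bidder, that

$$\tilde E[p_i]\le\Big(1+\frac3\ell\Big)\tilde E[C_i]+\frac{\mathrm{CLP}}{\ell n}.\tag{7}$$

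Call item $j$ *large* for bidder $i$ if $b_{ij}>d_i/\ell$, and *small* otherwise. Let $K=\ell^2r$. If the bidder has more than $K$ large items, then necessarily $r=n$. The $\ell$ large items with the smallest $\beta_j$ exhaust her budget, and their $\beta_j$ sum to at most $\ell\,\mathrm{CLP}/K$. Hence $\tilde E[p_i]\le d_i\le\alpha_i+\mathrm{CLP}/(\ell n)$, which implies (7).

Suppose now that she has at most $K$ large items. We omit the index $i$, scale all monetary quantities so that $d=1$, and write $b(S)$ and $\beta(S)$ for sums over $S$. Apply Lemma 4 with $\gamma=1/\ell^2$, so that $h=\lceil\ell^2\sqrt r\,\rceil$.

We build a tree whose nodes are sequences $S$ of distinct large items. Each node has two polynomials, $W_S$ and $w_S$. The root is the empty sequence, with $W_\emptyset=1$.

1. If $b(S)\ge1$, the node is *full*. It has no children, and $w_S=W_S$.
2. Otherwise the node is *partial*. Let $N_S$ be the sum of $z_j$ over the large items outside $S$, and set $w_S=W_Sf(N_S)$. For each large $j\notin S$ there is a child $(S,j)$, with $W_{(S,j)}=W_S\,z_j\,g(N_S)$.

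Since $f+Ng=1$, the polynomial $W_S$ is the sum of $w_{S'}$ over the subtree of $S$. In particular, $\sum_Sw_S=1$. Also, $w_Sz_j=w_S$ for $j\in S$.

Full nodes have length at most $\ell$, and partial nodes have length at most $\ell-1$. Hence $w_S\in\Sigma_{\ell(h+2)}$. As $t\ge\ell(h+2)+1$, the functional $\tilde E$ is nonnegative on $w_S$, on $w_Sz_j$, on $w_S(1-z_j)$, and on the product of $w_S$ with any constraint. Let $\lambda_S=\tilde E[w_S]$. By (3),

$$\tilde E[w_SC]\ge\lambda_S(\alpha+\beta(S))\ge\lambda_Sv(S)\ge\lambda_S|S|/\ell.\tag{8}$$

At a full node, the budget constraint and (8) give $\tilde E[w_Sp]\le\lambda_S\le\tilde E[w_SC]$. At a partial node we claim that

$$\tilde E[w_Sp]\le\frac{\ell}{\ell-1}\,\tilde E[w_SC]+\tilde E[w_SN_S].\tag{9}$$

If $\lambda_S=0$, this follows from the budget constraint. Otherwise, let $\zeta_j=\tilde E[w_Sz_j]/\lambda_S\in[0,1]$ for each small item, and let $M=\min\{1,b(S)+b\cdot\zeta\}$. The budget and valuation constraints, together with $b_j\le1$, give

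$$\tilde E[w_Sp]\le\lambda_SM+\tilde E[w_SN_S].$$

Minimize $\beta\cdot\zeta'$ over the vectors $\zeta'$, indexed by the small items and with entries in $[0,1]$, for which $b(S)+b\cdot\zeta'=M$. A scaled down copy of $\zeta$ is feasible, so the minimum is at most $\beta\cdot\zeta$. An optimal vertex has at most one fractional entry. It is thus a convex combination of the indicators of two sets $A\subseteq A'$ that differ in at most one small item.

If $b(S\cup A')\le1$, the same combination of $v(S\cup A)$ and $v(S\cup A')$ equals $M$. Otherwise both valuations are at least $1-1/\ell$. In either case (3) gives

$$\tilde E[w_SC]/\lambda_S\ge\alpha+\beta(S)+\beta\cdot\zeta\ge(1-1/\ell)M,$$

which proves (9).

It remains to sum the last term of (9). By Lemma 4 and (8),

$$\sum_{S\text{ partial}}\tilde E[w_SN_S]\le\gamma\sum_{S\text{ partial}}\tilde E[W_SN_S\,g(N_S)]=\gamma\sum_{S\ne\emptyset}\tilde E[W_S]=\gamma\sum_S|S|\lambda_S\le\frac1\ell\,\tilde E[C].$$

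Summing over all nodes, $\tilde E[p]\le\big(\frac{\ell}{\ell-1}+\frac1\ell\big)\tilde E[C]\le(1+\frac3\ell)\tilde E[C]$. This proves (7). □

### 4.2 The Number of Levels

Kalaitzis [6] proved that there is an absolute constant $c_0>0$ such that $\mathrm{CLP}\le(\frac43-c_0)\mathrm{OPT}$ for every auction with budget constraints. Together with our two theorems, this determines the number of levels.

**Corollary 3.** *Fix $0<\epsilon<c_0$. The least $t$ such that $\mathrm{SOS}_t\le(\frac43-\epsilon)\mathrm{OPT}$ for all auctions with at most $k$ items is $\Theta(\sqrt k)$. For auctions with at most $n$ bidders and any number of items, it is $\Theta(\sqrt n)$. The implied constants depend on $\epsilon$, and both statements also hold when restricted to identical budgets.*

*Proof.* The lower bounds follow from Corollary 1, applied with $\epsilon/2$. For the upper bounds, apply Theorem 2 with a constant $\ell$ such that $(1+4/\ell)(\frac43-c_0)\le\frac43-\epsilon$. □

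In the examples of Section 3.3, almost the entire gap disappears at this scale. For the auction of Corollary 1, set $\alpha_i=1$, and let $\beta_j$ be 1 for common items and 0 for private ones. For the auction of Corollary 2, set $\alpha_i=2n-k$ and $\beta_j=k-n$. These are feasible solutions of (3) with value $\mathrm{OPT}$. By Theorem 2, for every fixed $\epsilon>0$ both ratios fall to at most $1+\epsilon$ after $O(\sqrt k)$ levels.
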